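# The Price of Guarded Block Transfers: Tight Lower Bounds for Convergence and Screening in Polytope Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta's guarded block-transfer algorithm computes the distance between two convex hulls. It merges $k$ Mitchell–Demyanov–Malozemov (MDM) transfers into one step, and rejects that step whenever a single transfer would gain more. It reaches relative error $\varepsilon$ in $O(k\kappa\log(1/\varepsilon))$ scans, where $\kappa$ is the squared ratio of diameter to pyramidal width. The guard suggests that the factor $k$ is an artefact of the proof. We show that it is real. On affinely independent data, which includes $L_2$-margin and Gaussian-kernel SVMs, the worst case is $\Theta(\min\{k,\kappa\}\,\kappa\log(1/\varepsilon))$, so large blocks can square the condition number. On the same instances and from the same start, single transfers are faster by a factor of order $\kappa$. The instances also attain Gupta's $O(k\kappa\log(1/\tau))$ bound for safe screening at margin $\tau$. A one-line change to the algorithm removes the factor $k$, but does not make blocks harmless. In a second example every block step beats the MDM step and convergence is arbitrarily slow, yet MDM terminates exactly from every feasible point in a number of steps linear in the support size.

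## 1 Introduction

A hard-margin SVM is determined by the closest pair of points in the convex hulls of its two classes [1]. The MDM algorithm [8] approaches this pair by scanning the data and moving weight from the worst active point to the best available one. Gupta [5] extracts up to $k$ such transfers from each scan and combines them in one line search. A *guard* compares the combined step with the MDM step, and an away step takes over when the leading donor has too little weight.

The bounds proved in [5] grow linearly with $k$, because a step that adds $k$ points might be followed by $k$ steps that only drop them. Its experiments point the other way, with iteration counts that fall as $k$ grows. We ask whether the analysis can be improved to show that blocks help, or at least that they never hurt. It cannot. We prove four results.

1. **The exact worst case** (Theorem 3, Corollary 4). The rate of [5] is attained in $k$, $\kappa$ and $\varepsilon$ simultaneously for all $2\le k=O(\kappa)$, the whole range of block sizes that affinely independent data can use. The bound holds from a vertex start, for both schedules of [5] and for every tie-breaking rule.
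2. **Blocks can be much slower than single transfers** (Theorems 3 and 7). The loss is a factor of order $\kappa$, for every $k\ge2$, already on eleven points.
3. **The screening bound is attained** (Theorem 5), even if the screening test is given the exact distance to the optimum.
4. **A repair** (Proposition 6). One counter removes the factor $k$ from the worst case.

## 2 Setting

Let $V$ and $W$ have $n$ and $m$ points. The algorithm keeps convex weights $\alpha,\beta$ that represent $p\in\operatorname{conv}V$ and $q\in\operatorname{conv}W$. It minimises $\frac12\|z\|^2$ over $z=p-q\in Z=\operatorname{conv}A$, where $A=\{v-w: v\in V,\ w\in W\}$.

Write $z^*$ for the minimiser, $h=\frac12\|z\|^2-\frac12\|z^*\|^2$ for the error, and $h_t$ for the error after $t$ iterations. Let $M=\operatorname{diam}Z$, let $\delta$ be the pyramidal width of $A$, and put $\kappa=(M/\delta)^2$. By [10, Theorems 1 and 2],

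$$\delta=\min_F\ \operatorname{dist}\big(F,\operatorname{conv}(A\setminus F)\big),\tag{1}$$

where $F$ ranges over the nonempty proper faces of $Z$.

**The step.** The *cost* of $v\in V$ is $\langle z,v\rangle$, and that of $w\in W$ is $-\langle z,w\rangle$. The *gap* of a side is the largest cost in its support minus the smallest cost on that side.

A step on one side matches the $k$ cheapest points (receivers), in order, with the $k$ costliest support points (donors). There are fewer pairs if the support is smaller. Pairs without a positive cost difference are discarded, as are receivers that are also donors. The leading pair is always kept, and the retained pairs are disjoint.

A pair with direction $d_j$ and cost difference $G_j$ is assigned the amount $\gamma_j=G_j/\|d_j\|^2$, *capped* at the donor's weight. The MDM step is $\gamma_1d_1$. The block step is the exact line search along $\theta\sum_j\gamma_jd_j$, $\theta\in[0,1]$. The *gain* of a step is its decrease in $h$.

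- **Case (a).** If pair 1 is uncapped, the guard takes whichever of these two steps gains more.
- **Case (b).** Otherwise, if the line search away from the leading donor is clipped at weight zero, that step is taken. It is called a *drop*. If it is not clipped, the algorithm takes the best of the block step, the MDM step, the away step and the step toward the leading receiver.

**Schedules.** A *one-sided* iteration steps on the side with the larger gap. A *two-sided* iteration then also steps on the other side, with updated costs, unless its first step was a drop. A side with gap zero is skipped. An iteration counts as a drop if its first step is one.

**Known bounds.** The convergence theorem of [5, §4] states that, under either schedule, $h$ never increases and every non-drop iteration multiplies it by at most $1-1/(16\kappa)$. From a vertex pair,

$$h_t\le h_0\Big(1-\frac1{16\kappa}\Big)^{(t-2)/(2k+1)}.\tag{2}$$

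By [2, Theorem 1.1], the vertex set of a polytope of dimension $d\ge2$ has $\delta^2/M^2\le2/d$. If $V\cup W$ is affinely independent, then $A$ is the vertex set of $Z$ and $\dim Z=n+m-2$. Hence

$$n+m\le2\kappa+2.\tag{3}$$

**Screening.** The *margin* of a point is its cost at $z^*$ minus the least such cost on its side. Given $r\ge\|z-z^*\|$, the test of [5] removes a zero-weight point $v$ if its cost exceeds that of the cheapest point $v_{\min}$ on its side by more than $r\|v-v_{\min}\|$. It never removes a point of margin zero. With $r$ taken from the duality certificate, [5] shows that all zero-weight points of positive margin are removed after $O(k\kappa\log(1/\tau))$ iterations, up to logarithms of the geometry. Here $\tau$ is the least positive margin.

## 3 The hard instance

Fix a power of two $N\ge2$ and parameters

$$0<s\le\min\{\tfrac14,N^{-1/2}\},\qquad 64\le\sigma^2\le80N,\qquad 0\le\tau\le s^2/32.$$

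The main case is $\sigma=8$. Let $e_1,\dots,e_5$ and $f_j,g_j^+,g_j^-$ ($1\le j\le N$) be orthonormal, and put $\bar f=\frac1N\sum_jf_j$. The class $V$ consists of

$$\text{anchors } a_j=\sigma(f_j-\bar f),\qquad \text{baits } b_j^\pm=\pm4e_1+8e_3+\sigma g_j^\pm .$$

The class $W$ consists of five points $-o-u$, where $o=-\frac12e_1+\frac\tau se_2+\frac\tau8e_3+5e_4$ and $u$ is one of

$$\text{base points } u_\pm=\pm e_1,\qquad\text{the decoy } u_0=se_2,\qquad\text{launchers } l_\pm=e_3+e_4\pm3e_5 .$$

We name the points of $W$ by their vectors $u$, so that $z=o+p+\sum_u\beta(u)u$. The run starts at the vertex pair $(a_1,l_+)$. Throughout,

$$x=\langle z,e_1\rangle,\qquad \mu=s\langle z,e_2\rangle=s^2\beta(u_0)+\tau,\qquad Q=80+\sigma^2/N .$$

**How it works.** The decoy lies just above the midpoint of the base. Single transfers do not use it, because one base point is cheaper. The launchers make a block choose it as its second receiver.

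Removing that weight takes a long zigzag in the thin triangle $u_-u_0u_+$, and each zigzag step reverses the sign of $x$. After each reversal, the $N$ baits of one sign become the best receivers and a single block loads them all. The next reversal makes them the worst donors. Each is too light for a full transfer, so they leave in $N$ separate drops.

## 4 Analysis

The proofs are in Appendix A.

**Lemma 1 (Geometry).** The $3N+5$ points are affinely independent, and
$$2\sigma^2/s^2\le\kappa\le36\sigma^2/s^2 .$$
Moreover $5\le\|z^*\|\le6$, $M\le3\sigma$ and $h_0\le\sigma^2$. Anchors and base points have margin $0$, baits and the decoy have margin $\tau$, and launchers have margin $5+\tau/8$. Deleting the decoy leaves an instance with the same optimum and with $\kappa\le1764N$.

Call a state *ready* if the following hold:

- the launchers have zero weight and the anchors have equal weights;
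- $0<|x|=\mu\le s^2$;
- the baits whose sign is opposite to that of $x$ have zero weight;
- the other $N$ baits share equally a total weight $B_0\le5\mu/Q$, possibly zero.

**Lemma 2 (One round).** Let $k\ge N$. From a ready state with $\mu\ge2\tau$, the algorithm takes $N$ drops (none if $B_0=0$), then a block step with $N$ pairs on $V$, and then one transfer on $W$. It ends in a ready state with positive bait weight and $\mu'\ge(1-2s^2)\mu$.

Put $T=\dfrac{N}{3s^2}\log\dfrac{s^2}{32\tau}$, with $T=\infty$ if $\tau=0$.

**Theorem 3 (Blocks against single transfers).** Under either schedule and any tie-breaking rule:

(a) For every $k\ge N$, the run from $(a_1,l_+)$ satisfies
$$h_t\ge\frac{s^2}{2048}\exp\Big(-\frac{6s^2t}{N}\Big)\qquad\text{for all }t\le T .$$

(b) For $k=1$ and $\tau>0$, the run from any vertex pair that avoids the decoy, including $(a_1,l_+)$, satisfies
$$h_t\le h_0\exp\Big(-\frac{t-2}{10^5N}\Big)\qquad\text{for all }t.$$

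For $\sigma=8$, small $\varepsilon$ and sufficiently small $\tau$, the two iteration counts are $\Omega(N\kappa\log(1/\varepsilon))$ and $O(N\log(1/\varepsilon))$. With $N=2$, one family of eleven-point instances separates $k=1$ from every larger block size.

**Corollary 4 (Exact worst case).** Let $k\ge2$, $K\ge2^{16}$ and $\varepsilon\le K^{-2}$. Over affinely independent instances with $\kappa\le K$ and vertex-pair starts, the worst-case number of iterations needed to reach $h_t\le\varepsilon h_0$ is

$$\Theta\big(\min\{k,K\}\,K\log(1/\varepsilon)\big),$$

with absolute constants. The same holds within the class of $L_2$-margin SVMs with any fixed regularisation parameter, and within the class of Gaussian-kernel hard-margin SVMs on distinct points with any fixed bandwidth.

The certified stopping rule cannot end these runs sooner. The certified relative gap is at least $1-\|z^*\|/\|z\|\ge h/\|z\|^2$, and $\|z\|\le30$ when $\sigma=8$.

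**Near-orthogonal pairs.** It is shown in [5] that a block of $N$ uncapped pairs with correlations at most $\eta$ gains at least the sum of their individual gains divided by $1+\eta(N-1)$. This local speed-up does not imply a global one.

In our bait blocks the pair directions have squared length $Q_1=80+\sigma^2(2-1/N)$ and mutual inner products $80-\sigma^2/N$. Varying $\sigma$ therefore gives every correlation $\eta\in[0,\frac14]$. Each such block gains exactly $Q_1/Q=N/(1+\eta(N-1))$ times as much as the MDM step. Yet the time scale in Theorem 3(a) is
$$N/s^2=\Theta\big((1+\eta(N-1))\kappa\big).$$
At any fixed positive correlation in this range, it still grows linearly with the block size.

**Theorem 5 (Screening).** Let $\tau>0$. Apply the screening test at arbitrary times during the run of Theorem 3(a), with any radii $r\ge\|z-z^*\|$. Up to iteration $T$ the iterates are unchanged and no bait is removed, although at least $N$ baits always have zero weight and margin $\tau$.

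For $\sigma=8$, $N\le k<2N$ and $\tau\le s^4/1024$, this gives $T=\Omega(k\kappa\log(1/\tau))$. The diameters and the hull distance are of constant order, so the activation bound of [5] is attained.

The factor $k$ arises because the algorithm keeps adding blocks while drops dominate. That is easy to detect.

**Proposition 6 (Repair).** Use block size $1$ in any iteration that begins with more drop iterations than non-drop iterations so far, and block size $k$ otherwise. Then
$$h_t\le h_0\Big(1-\frac1{16\kappa}\Big)^{(t-n-m)/3}.$$
On affinely independent data, $O(\kappa\log(2/\varepsilon))$ iterations therefore suffice for every $k$.

The separation in Theorem 3 relies on single transfers staying out of a bad region. The next example has no bad region for MDM. It also has no drops, so the repair does not affect it. *Plain MDM* means taking the possibly capped MDM step at every iteration.

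**Theorem 7 (A better step can give a worse algorithm).** For every $k\ge2$ and $0<s\le\frac14$ there is an instance in $\mathbb R^3$, with seven distinct points and $\kappa=\Theta(s^{-2})$, on which the following hold under the one-sided schedule and any tie-breaking rule.

(a) From every feasible start, plain MDM reaches $z^*$ exactly within $2|\operatorname{supp}\alpha|+2$ steps, where $\alpha$ is the initial weight vector.

(b) From a nonempty open set of feasible starts, every iteration of the guarded algorithm is a block step that gains strictly more than the MDM step, and $h_t\ge(1-4s^2)^th_0>0$ for all $t$.

## 5 Related work

The algorithm and the upper bounds that we match are Gupta's [5]. Its drop count extends the argument of Lacoste-Julien and Jaggi [7] for away-step Frank–Wolfe [4], where at most half the steps are drops. Zigzagging in a thin triangle is a standard way to exhibit dependence on the width, and tightness examples for single-atom methods appear in [7, 10]. We borrow that ingredient. The new ingredients are the baits, which multiply the cost of the zigzag by the block size, and the launch, which makes only the block method enter it.

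The closest negative example we know is due to Ding, Fan and Udell [3, Example 3.1]. There, using the $k$ best vertices is as slow as ordinary Frank–Wolfe. In our examples, using more points is slower by an unbounded factor. Jeroslow's analysis of the greatest-improvement simplex rule [6] is a classical case of large one-step gains failing to give a fast method.

Other ways to control unproductive steps are given in [11, 13]. Upper bounds on the time to identification by safe screening are given in [9].

## 6 Conclusion

The convergence and screening bounds for guarded block transfers are tight for $k=O(\kappa)$. The guard secures the progress of one step, but a whole run can lose a factor of order $\kappa$ to single transfers. These are worst-case constructions, and they do not dispute the savings measured in [5].

Two questions remain open. We do not know whether (2) is tight from a vertex start for affinely dependent data with $k\gg\kappa$. Theorem 7 uses an interior start and the one-sided schedule, and we have not removed either restriction.

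## Appendix A. Proofs

**Conventions.** We take the cost of $u$ to be $\langle z,u\rangle$, which shifts all costs on $W$ equally. Let $B$ be the total bait weight, $\lambda$ the total launcher weight and $\bar\alpha$ the mean anchor weight. Then

$$x=-\tfrac12+\beta(u_+)-\beta(u_-)+4\sum_j\big(\alpha(b_j^+)-\alpha(b_j^-)\big),$$

and the costs are as follows.

| point | cost |
|---|---|
| $a_j$ | $\sigma^2(\alpha(a_j)-\bar\alpha)$ |
| $b_j^\pm$ | $\pm4x+64B+8\lambda+\sigma^2\alpha(b_j^\pm)+\tau$ |
| $u_\pm$ | $\pm x$ |
| $u_0$ | $\mu$ |
| $l_\pm$ | $5+\tau/8+8B+2\lambda\pm9(\beta(l_+)-\beta(l_-))$ |

Any two points of $V$ are at squared distance at most $80+2\sigma^2\le4\sigma^2$. An anchor and a bait are at squared distance $Q_1=80+\sigma^2(2-1/N)$.

**Proof of Lemma 1.** Put uniform weights on the anchors, and set $\beta(u_+)=\frac34$ and $\beta(u_-)=\frac14$. This gives $z=\frac\tau se_2+\frac\tau8e_3+5e_4$. By the table, the support has cost zero and the other costs are the stated margins. So this point is $z^*$, and at every feasible point

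$$h=\tau\big(B+\beta(u_0)\big)+(5+\tau/8)\lambda+\tfrac12\|z-z^*\|^2.\tag{4}$$

In particular $h_0\le\sigma^2/2+11\le\sigma^2$. Also $\sqrt2\sigma\le M\le2\sigma+6\le3\sigma$.

Let $(\dot\alpha,\dot\beta)$ be a change of weights that sums to zero on each side, and let $\zeta$ be the norm of the resulting change of $z$. Put $\nu=\sqrt N/\sigma$, so that $\frac19\le\nu\le\frac1{8s}$. We bound the $\ell_1$ norm of each part, using $|a|+|b|=\max\{|a+b|,|a-b|\}$.

- The coordinates $g_j^\pm$ show that the bait part has norm $E\le\sqrt2\nu\zeta$.
- The coordinates $f_j$ bound the centred anchor part by $\nu\zeta$. The anchor changes have a sum of absolute value at most $E$, so the anchor part has norm at most $\nu\zeta+E$.
- The coordinates $e_4,e_5$ bound the launcher part by $\zeta$.
- The two base changes have a sum of absolute value at most $\zeta+|\dot\beta(u_0)|$. By the coordinate $e_1$, they differ by at most $\zeta+4E$. So the base part has norm at most $\zeta+|\dot\beta(u_0)|+4E$.

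Adding these bounds and the decoy term gives

$$\|(\dot\alpha,\dot\beta)\|_1\le(10\nu+2)\zeta+2|\dot\beta(u_0)|.\tag{5}$$

Since $|\dot\beta(u_0)|\le\zeta/s$, the right side is at most $4\zeta/s$.

Thus $z$ determines the weights, and $Z$ is affinely a product of two simplices. A face is given by a set of allowed points on each side. Every atom outside the face, and hence every convex combination of such atoms, has total weight at least $1$ on forbidden points. Its weights are therefore at $\ell_1$ distance at least $2$ from those of any point of the face. By (1), $\delta\ge s/2$. The face $\beta(u_0)=0$ gives $\delta\le s$, and the bounds on $\kappa$ follow.

Without the decoy, the right side of (5) is at most $28\nu\zeta$. Then $\delta\ge\sigma/(14\sqrt N)$ and $\kappa\le42^2N$.

For affine independence it remains to check that the affine hulls of $V$ and $W$ are disjoint. Affine weights with $z=0$ would vanish on the baits. The coordinates $e_3$ and $e_4$ would then force both $\lambda=-\tau/8$ and $\lambda=-5$, which is impossible. ∎

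**Lemma 8 (Triangle step).** Suppose that $\lambda=0$, $|x|\le\mu$, $\mu\ge2\tau$ and $0<\mu\le s^2$. Then the gap of $W$ is $\mu+|x|\le2\mu$, and a step on $W$ retains only pair 1. If its donor is $u_0$, which is forced when $|x|<\mu$, the step is an uncapped transfer of more than $\mu/2$ to a base point. It ends with
$$|x'|=\mu',\qquad(1-2s^2)\mu\le\mu'\le\mu ,$$
and it reverses the sign of $x$ if $x\ne0$.

**Proof.** We have $\beta(u_0)\ge\mu/(2s^2)\ge8\mu$, so the decoy is in the support. The launchers cost at least $5$, which gives the stated gap. A second pair disjoint from the first would need a launcher as receiver, so none is retained.

Let the donor be $u_0$. By symmetry, let $x\ge0$ and let the receiver be $u_-$. The amount is $\gamma=(\mu+x)/(1+s^2)\in(\mu/2,2\mu)$, so the pair is uncapped and the block step coincides with the MDM step. Afterwards $\mu'=\mu-s^2\gamma$, and the donor and receiver have equal cost, so $-x'=\mu'$. ∎

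**Proof of Lemma 2.** By symmetry take $x=\mu$, so the loaded baits are the $b_j^+$. Note that $B_0\le\mu/16\le1/256$, and that steps on $V$ do not change $\mu$.

*The drops.* A drop rescales all remaining weights on its side by a common factor. So after $N-j$ baits have been dropped, the anchors have equal weights and cost zero. Each of the $j$ remaining baits has weight

$$\omega=\frac{B_0/N}{1-(N-j)B_0/N}.$$

Their total is $B=j\omega\le B_0$, and $x=\mu-4(B_0-B)\in[\frac34\mu,\mu]$. Since $\sigma^2\le80N$ and $N\ge2$,

$$(16+\sigma^2)\,\omega\le\frac{5\mu}{1-B_0}\cdot\frac{16+\sigma^2}{80N+\sigma^2}\le\frac{5\mu}{1-B_0}\cdot\frac{11}{20}<3\mu\le4x .\tag{6}$$

Suppose that $B_0>0$ and $j\ge1$. The leading donor is a remaining bait $b$, and the gap of $V$ is at least its cost, which is at least $4x+(64+\sigma^2)\omega$. This exceeds $2\mu$, so $V$ has the larger gap. By (6) it also exceeds $(80+2\sigma^2)\omega$, so pair 1 is capped.

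Mark with a tilde the state in which $b$ has been dropped. There $b$ has cost $c=4\tilde x+64\tilde B+\tau\ge3\mu$. By (6), the weighted mean cost on $V$ is
$$\langle\tilde z,\tilde p\rangle=\tilde B(c+\sigma^2\tilde\omega)\le2\tilde Bc<c .$$
The away direction is a positive multiple of $\tilde p-b$, so the objective is still strictly decreasing at the end of the away segment. The step is therefore a drop. By induction, all $N$ baits are dropped, one at a time.

*The block.* Now the support of $V$ consists of the $N$ anchors, each of weight $1/N$, and $x\in[\frac34\mu,\mu]$. The $N$ cheapest points are the $b_j^-$. All $N$ pairs have cost difference $G=4x-\tau\in[\frac52\mu,4\mu]$, so $V$ again has the larger gap. Their common amount is
$$\gamma=G/Q_1\le s^2/20<1/N ,$$
so none is capped.

The anchors sum to zero. Whatever the pairing, the block direction is therefore $N\gamma\bar b$, where $\bar b$ is the mean of the $b_j^-$ and $\|\bar b\|^2=Q$. The line search gives $\theta=Q_1/(NQ)$, which is at most $1$ because $\sigma^2\le80N$. The block gains $G^2/(2Q)$ and the MDM step gains $G^2/(2Q_1)$, which is smaller. The guard takes the block.

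The anchors still have equal weights, and the $b_j^-$ share equally the weight $B_1=G/Q\le x/20$. The new value $x-4B_1$ of $x$ lies in $(0,\mu)$. By the table, the support of $V$ now has cost zero and the $b_j^+$ have positive cost. So $V$ has gap zero.

*The reversal.* Side $W$ steps next. Lemma 8 gives $x'=-\mu'$ with $\mu'\ge(1-2s^2)\mu\ge\frac78\mu$. Since $QB_1=G\le4\mu<5\mu'$, the new state is ready.

Each step above is on the side with the strictly larger gap, and the side changes after each non-drop step. Both schedules therefore take this sequence of steps. ∎

**Lemma 9 (Start-up).** For $k\ge N$, the first two steps on $W$ lead to $\beta(u_+)=\beta(u_0)=\frac12$. Provided that $\mu\ge2\tau$ thereafter, a ready state is reached after at most $\log_2N+1$ further steps on $W$, and the next step is on $V$.

**Proof.** While $B=0$, the costs on $W$ do not depend on the anchor weights. We describe the two sides separately and check that no bait is used.

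*First step on $W$.* The costs of $l_-,u_+,u_0,u_-,l_+$ are respectively
$$-2+\tfrac\tau8,\qquad-\tfrac12,\qquad\tau,\qquad\tfrac12,\qquad16+\tfrac\tau8 .$$
The only pair moves weight $18/36=\frac12$ from $l_+$ to $l_-$.

*Second step on $W$.* Both launchers now cost $7+\tau/8$, and the two receivers are $u_+$ and $u_0$. The cost differences exceed $6$ and the squared lengths are at most $12$. Both pairs are thus capped at $\frac12$. The two support points have equal cost, so the away step has length zero and is not clipped. The best of the four candidates is taken.

At $\theta=1$ the block gives $\beta(u_+)=\beta(u_0)=\frac12$ and $x=0$. The directional derivative there is $\mu/2-5-\tau/8<0$, so the line search does give $\theta=1$. By (4),
$$h-\tfrac12\|p\|^2=\tfrac\tau2+\tfrac{s^2}8<\tfrac18 .$$
The other three candidates have $\beta(u_+)=1-\lambda$. For them the same quantity is at least $5\lambda+\frac12(\frac12-\lambda)^2\ge\frac18$. So the block wins, and afterwards $s^2/2\le\mu\le s^2$.

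*Steps on $V$.* Suppose that $J<N$ anchors have weight $1/J$ each, where $J$ is a power of two. The unused anchors cost $-\sigma^2/N\le-64s^2$. The baits have positive cost while $\lambda=1$, and cost at least $-4s^2$ once $|x|\le\mu\le s^2$. Since $N-J\ge J$, all $J$ receivers are unused anchors.

The pairs are orthogonal, with cost difference $\sigma^2/J$ and squared length $2\sigma^2$. Hence $\gamma_j=1/(2J)$, $\theta=1$, and the block gains $J$ times the MDM gain. The step produces $2J$ equal weights. After $\log_2N$ such doublings the anchors are uniform, and then $V$ has gap zero whenever $\lambda=1$ or $x=0$.

*Interleaving.* Until the doublings end, the gap of $V$ is at least $2\sigma^2/N>2\mu$. So any further step on $W$ in this period is the second step of a two-sided iteration, and there are at most $\log_2N$ of them.

Each such step keeps $x\in\{0,\pm\mu\}$. If its donor is $u_0$, this is Lemma 8. Otherwise $|x|=\mu$, and the donor is the base point that received more than $\mu/2$ in the previous step on $W$. It passes the uncapped amount $\mu/2$ to the other base point, which gives $x=0$ and leaves $\mu$ unchanged.

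Consider the end of the first iteration by which the doublings and the first two steps on $W$ are complete. Either the state is ready, or $x=0$ and one more step on $W$ makes it ready. In both cases $V$ steps next. ∎

**Proof of Theorem 3.** (a) Before the second step on $W$ we have $\lambda=1$, so $h\ge5$ by (4). Afterwards, Lemmas 9 and 2 describe the run for as long as $\mu\ge2\tau$.

Every round but the first has $N+1$ steps on $V$ before its step on $W$, and an iteration contains at most one step on $V$. The first $t$ iterations therefore contain at most $\log_2N+2+t/N$ steps on $W$ beyond the first two. Each multiplies $\mu$ by at least $1-2s^2\ge e^{-3s^2}$. Since $s^2(\log_2N+2)\le\frac12+\frac18$,

$$\mu\ge\frac{s^2}2\,e^{-15/8}e^{-3s^2t/N}\ge\frac{s^2}{16}\,e^{-3s^2t/N}.$$

The right side is at least $2\tau$ for $t\le T$, so by induction the description is valid up to time $T$. Finally,

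$$\|z-z^*\|\ge s\beta(u_0)=\frac{\mu-\tau}s\ge\frac{\mu}{2s},\tag{7}$$

and $h\ge\frac12\|z-z^*\|^2$ gives the claim.

(b) With $k=1$, only the cheapest point of a side can enter the support. While the decoy has zero weight it costs $\tau>0$, whereas one base point costs $-|x|\le0$. So the decoy never enters, and the run is also a run on the instance without it. Apply (2) with $k=1$ and $\kappa\le1764N$, noting that $3\cdot16\cdot1764<10^5$. ∎

**Proof of Corollary 4.** By (3), a block has at most $k_*=\min\{k,K+1\}$ disjoint pairs. A non-drop iteration adds at most $2k_*$ support points, and a drop iteration removes one and adds none. So the $\lceil16K\log(1/\varepsilon)\rceil$ non-drop iterations that suffice are accompanied by at most $2k_*$ times as many drops. This is the upper bound.

For the lower bound take $\sigma=8$, $\tau=0$ and $s^2=2304/K$. Let $N$ be the largest power of two not exceeding $\min\{k,s^{-2}\}$. Lemma 1 gives $\kappa\le K$ and $h_0\le64$, and Theorem 3(a) gives
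$$\frac{h_t}{h_0}\ge\frac{e^{-6s^2t/N}}{64K}.$$
Since $64K\le K^{3/2}\le\varepsilon^{-3/4}$, reaching $h_t\le\varepsilon h_0$ requires
$$t\ge\frac{N}{24s^2}\log\frac1\varepsilon=\Omega\big(\min\{k,K\}\,K\log(1/\varepsilon)\big).$$
Appendix B transfers both bounds to the two SVM classes. ∎

**Proof of Theorem 5.** We check that the test removes nothing the run needs. Put $\varrho=\|z-z^*\|$. While $\lambda=1$ we have $\varrho\ge1$. Afterwards (7) gives $\varrho\ge\tau/s$ up to time $T$. In both cases $\varrho\ge\tau$.

Let $b$ be a zero-weight bait, let $v\ne b$ be a point of $V$, and put $D=\|b-v\|\le2\sigma$. The vector $b-v$ has component $\sigma$ along the coordinate $g_j^\pm$ that belongs to $b$, and $z-z^*$ vanishes in that coordinate. Also $\langle z^*,b-v\rangle\le\tau$. Therefore

$$\langle z,b-v\rangle\le\tau+\varrho\sqrt{D^2-\sigma^2}\le\tau+\varrho\Big(D-\frac{\sigma^2}{2D}\Big)\le\tau-2\varrho+\varrho D\le rD .$$

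So $b$ is not removed. Anchors and base points have margin zero and are not removed either.

The decoy has zero weight only before the second step on $W$, when $r\ge1$. Before the first step, its cost exceeds that of the cheapest point $l_-$ by less than $3$, and its distance from $l_-$ exceeds $3$. Between the two steps, its cost exceeds that of the cheapest point $u_+$ by less than $1$, and its distance from $u_+$ exceeds $1$. So it survives.

The launcher $l_-$ is the cheapest point of $W$ until it receives weight. Removing the launchers after the second step on $W$ changes no later step. ∎

**Proof of Proposition 6.** Let $D_t$ and $G_t$ count the drop and non-drop iterations up to time $t$. Let $t_0\le t$ be the last time with $D_{t_0}\le G_{t_0}$. If $t_0<t$, then iteration $t_0+1$ is a drop and all later iterations up to time $t$ use block size $1$. Each non-drop iteration after $t_0$ thus adds at most two support points.

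The support at time $t_0$ has at most $n+m$ points. Hence
$$D_t\le G_{t_0}+n+m+2(G_t-G_{t_0})\le2G_t+n+m ,$$
so $G_t\ge(t-n-m)/3$. The contraction of non-drop iterations gives the rate, and (3) gives the last claim. ∎

**Proof of Theorem 7.** Let $V$ consist of the two points $(\pm4,0)$ and $k-1$ copies each of $(1,0)$, $(-1,0)$ and $(0,s)$. Let $W=\{(0,\pm2s)\}$. Translating $W$ in a third coordinate separates the hulls and changes no gap, step or error. So we work in the plane, with $z=(x,y)$ and $z^*=0$.

The atom set is the image of a fixed set under $\operatorname{diag}(1,s)$, so (1) gives $\delta=\Omega(s)$. The vertex $(0,3s)$ and the atom $(0,-s)$ give $\delta\le4s$. As $M=\Theta(1)$, we have $\kappa=\Theta(s^{-2})$.

(a) The second coordinate of $p$ lies in $[0,s]$. If $y\ne0$, the costlier point of $W$ must therefore have positive weight. So $W$ has gap $4s|y|$, and a step on $W$ sets $y=0$.

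Call the region $|x|\le s|y|/4$ the *window*. There the gap of $V$ is at most $8|x|+s|y|\le3s|y|$, so either $z=0$ or $W$ steps next.

Outside the window, say with $x>s|y|/4$, the unique cheapest point of $V$ is $(-4,0)$. An uncapped transfer to it ends with $x'=0$ or $4x'=-sy'$, hence in the window. A capped transfer empties its donor and ends with $x'\ge-s|y'|/4$. It thus either enters the window or leaves the receiver unchanged. So after at most $n_0=|\operatorname{supp}\alpha|$ steps on $V$, either $z=0$ or a step on $W$ sets $y=0$.

From then on, say with $x>0$, the leading donor has first coordinate at least $x$. It lies on the horizontal axis, so $y$ stays zero. The support has at most $n_0+1$ points. By the same argument, at most $n_0+1$ further steps reach the window, which now means $z=0$.

(b) Put $\mu=sy$. Suppose that $y>0$ and $\mu/2<|x|<\mu$, and that every weight exceeds $\|z\|$. By symmetry let $x>0$. The five costs on $V$ are ordered as
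$$-4x<-x<x<\mu<4x .$$
The gap $8x$ of $V$ exceeds the gap $4\mu$ of $W$.

Pair 1 moves $x/8$ from $(4,0)$ to $(-4,0)$. Each of the other $k-1$ pairs moves $(x+\mu)/(1+s^2)$ from $(0,s)$ to $(-1,0)$. All these amounts are below $\|z\|$, so no pair is capped. Let $\Gamma>x$ be the total amount of the last $k-1$ pairs. The block direction is $d=-(x+\Gamma,\ s\Gamma)$, and

$$-\langle z,d\rangle=x^2+\Gamma(x+\mu)<x^2+2x\Gamma+(1+s^2)\Gamma^2=\|d\|^2 .$$

So $\theta<1$, and the block step projects $z$ onto $d^\perp$. This gives
$$x'=-\frac{\Gamma}{x+\Gamma}\,sy',\qquad\frac12<\frac\Gamma{x+\Gamma}<1 .$$

The vectors $z$ and $z'$ lie on opposite sides of the positive vertical axis, at angles $\phi,\phi'\in(\arctan\frac s2,\arctan s)$ from it. The MDM step projects $z$ onto that axis and gains $h\sin^2\phi$. The block gains $h\sin^2(\phi+\phi')$, which is larger, so the guard takes it. The conditions on $(x,y)$ hold again, and
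$$h'=h\cos^2(\phi+\phi')\ge(1-4s^2)h .$$

It remains to secure the condition on the weights. Each step changes each weight by at most $\|z\|$, and multiplies $\|z\|$ by at most $\cos(2\arctan\frac s2)<1$. The total change of any weight over the run is thus at most $C_s\|z_0\|$, where $C_s$ depends only on $s$.

Uniform weights on $V$, together with suitable positive weights on $W$, give $z=0$. Consider the starts that are sufficiently close to these weights and satisfy $y>0$ and $\mu/2<|x|<\mu$. They form a nonempty open set, and from each of them every weight exceeds $\|z\|$ at all times. ∎

## Appendix B. Exact reductions

The $L_2$-margin problem with parameter $C$ is the hull-distance problem for the augmented points $(x_i,\ e_i/\sqrt C)$. These are linearly independent, as are the Gaussian feature vectors of distinct points. So the upper bound of Corollary 4 applies to both classes.

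For the lower bound, let $D$ be the matrix of squared distances of our instance. The sequence of weights, the value of $\kappa$ and the ratios $h_t/h_0$ depend only on $D$ up to a positive factor. It suffices to realise a multiple $cD$ in each class.

By Schoenberg's criterion [12], a symmetric matrix with zero diagonal is the squared-distance matrix of affinely independent points exactly when it is negative definite on the vectors with sum zero. This is an open condition, and $D$ satisfies it by Lemma 1.

**$L_2$ soft margin.** We need $\|x_i-x_j\|^2=cD_{ij}-2/C$ for $i\ne j$. Divided by $c$, these numbers tend to $D_{ij}$ as $c\to\infty$. So such points exist for large $c$.

**Gaussian kernel.** For the kernel $\exp(-\gamma\|x-x'\|^2)$ we need $\gamma\|x_i-x_j\|^2=-\log(1-cD_{ij}/2)$. Multiplied by $2/c$, these numbers tend to $D_{ij}$ as $c\to0$. So such points exist for small $c$.

## References

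[1] K. P. Bennett and E. J. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.

[2] A. Deza, D. Martínez-Rubio, J. Peña and E. Wirth. Facial distance and diameter. arXiv:2609.32440, 2026.

[3] L. Ding, J. Fan and M. Udell. $k$FW: A Frank–Wolfe style algorithm with stronger subproblem oracles. arXiv:2006.16142, 2020.

[4] J. Guélat and P. Marcotte. Some comments on Wolfe's "away step". *Mathematical Programming* 35, 1986.

[5] M. Gupta. Guarded block transfers for polytope distance: Linear convergence with explicit constants and gap-certified screening for SVM training. arXiv:2610.15829, 2026.

[6] R. G. Jeroslow. The simplex algorithm with the pivot rule of maximizing criterion improvement. *Discrete Mathematics* 4, 1973.

[7] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *NeurIPS*, 2015.

[8] B. F. Mitchell, V. F. Demyanov and V. N. Malozemov. Finding the point of a polyhedron closest to the origin. *SIAM Journal on Control* 12, 1974.

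[9] E. Ndiaye, O. Fercoq and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.

[10] J. Peña and D. Rodríguez. Polytope conditioning and linear convergence of the Frank–Wolfe algorithm. *Mathematics of Operations Research* 44, 2019.

[11] F. Rinaldi and D. Zeffiro. Avoiding bad steps in Frank–Wolfe variants. *Computational Optimization and Applications* 84, 2023.

[12] I. J. Schoenberg. Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert". *Annals of Mathematics* 36, 1935.

[13] K. Tsuji, K. Tanaka and S. Pokutta. Pairwise conditional gradients without swap steps and sparser kernel herding. *ICML*, 2022.
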